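# Near Age-Optimal Updates of Synchronized Information Flows over Series-Parallel Networks of Exponential Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider $N$ synchronized flows of update packets that travel from a common gateway to a common destination through an acyclic network of preemptive links with independent exponential service times. For series-parallel networks, we construct one causal policy that is near-optimal, on sample paths of high probability, for all symmetric and non-decreasing age penalty functions at once. The optimal sorted age vector is given, up to the same error, by an explicit formula. For a fixed topology with bounded bottleneck rates, the error is $O(\sqrt{T\log T})$ as $T\to\infty$, however many hops lie between the branch points. Here $T$ is the largest entry of that formula, in mean service times of the slowest link. The policy remains near-optimal for the maximum age on every acyclic topology. However, each topology that is not series-parallel has instances in which every policy loses a factor $8/7-o(1)$ for one of two symmetric penalties.

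## I. Introduction

Remote monitors and controllers act on the latest measurements that have reached them, often over many hops. Freshness is measured by the *age of information* $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the newest update received by time $t$ [1].

Two scheduling results hold for a whole class of age metrics at once. For one flow in a multi-hop network of exponential links, the preemptive Last Generated First Served (LGFS) policy minimizes the age process [2]. For many synchronized flows sharing one exponential server, Sun, Uysal-Biyikoglu, and Kompella [3] proved that the Maximum Age First, LGFS (MAF-LGFS) policy minimizes every symmetric and non-decreasing penalty of the ages. They left the combination of many flows and many hops as future work. Their argument needs each delivery to turn the stalest flow into the freshest one. This fails after the first hop, because a relay holds packets with different time stamps.

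In this paper, we study that combination for synchronized flows with a common gateway and destination, and preemptive exponential links. We ask how fresh the flows can be kept, and whether one policy still suits all penalties. The contributions are as follows.

* We show that exact optimality for all symmetric penalties is impossible already with two flows and two hops (Proposition 1).

* For series-parallel networks, we propose a *Lane-based, Earliest Deadline First, LGFS (LEDF-LGFS) policy*. With high probability, its $k$-th freshest flow at time $t+2\Gamma$ is at least as fresh as that of any policy at time $t$, for all $k$ (Theorem 1). For the average age, the maximum age, and all other symmetric non-decreasing penalties that grow at most at unit rate, its long-run gap is at most $2\Gamma+1$ (Theorem 2). These results require the age scale $T$ to be large. For a fixed topology with bounded bottleneck rates, $\Gamma=O(\sqrt{T\log T})$. For line networks, this bound is uniform in the number of flows, the number of hops, and the link rates.

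* We identify the optimal ages. For example, take a line of $L$ unit-rate links with fresh samples always available. Up to $O(\sqrt{(N+L)\log(N+L)})$, the optimal age of the $k$-th freshest flow is $(\sqrt k+\sqrt L)^2$, and the optimal average age is $N/2+\frac43\sqrt{NL}+L$.

* We extend the results for the maximum age to all acyclic topologies (Theorem 3). We also prove that the series-parallel topologies are the only ones on which a single policy is always near-optimal for all penalties (Theorem 4).

## II. Related Work

MAF scheduling was shown to be optimal for symmetric single-hop systems in [3], [4]. Sun and Kompella [5] extended [3] to transmission errors and to several exponential servers, still over one hop. The multi-hop results of [2] concern one flow. Tripathi, Talak, and Modiano [6] studied many flows in multi-hop networks with interference, optimizing within the stationary randomized policies and proposing heuristics beyond that class. Liu, Zeng, and Chen [7] applied network flow methods to multi-path age minimization under a throughput requirement.

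We use several ideas from other areas. The time to pass one batch through a tandem is a last-passage time [8]. Its asymptotics for exponential links, including the expression $(\sqrt k+\sqrt L)^2$, are known [9], [10], as is its duality with the stationary delay [11]. Lemma 2 below is a uniform, non-asymptotic form of these facts. Temporally repeated flows and their dual cuts are due to Ford and Fulkerson [12]. In deterministic series-parallel networks, greedy routing is optimal for all horizons at once [13], [14]. Setting deadlines from a service curve follows [15].

Compared with these studies, we show that one perpetual schedule on random links nearly matches the best batch delivery time for every batch size simultaneously. To our knowledge, neither the first-order optimal ages nor the topological characterization was known. Our results complement the exact single-hop theorems of [3], [5], and do not cover their non-exponential service times.

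## III. System Model

### A. Notation and Definitions

We write $x_{[k]}$ and $x_{(k)}$ for the $k$-th largest and $k$-th smallest components of a vector $\boldsymbol x$. The positive part $x^+=\max\{x,0\}$ is taken componentwise, and $\mathbf 1$ is the all-ones vector.

**Definition 1.** *Topology:* A topology is a finite acyclic directed multigraph with terminals $s$ and $d$, in which every edge lies on an $s$–$d$ path. It is *series-parallel* if it can be built from single edges by joining topologies in series or in parallel.

### B. Queueing Network Model

A network is obtained from a topology by replacing each edge $e$ with a chain of one or more links, called a *segment*. Link $j$ has an independent Poisson clock of rate $\mu_j$, defined on the whole real line. At each tick, the link can copy one packet from its tail node to its head node. This is the usual representation of exponential service times with preemption. We choose the time unit so that $\min_j\mu_j=1$, and define

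$$m_e=\min_{j\in e}\mu_j,\qquad \ell_e=\sum_{j\in e}\frac1{\mu_j},\qquad \kappa=\sum_e m_e .$$

Let $\lambda$ be the largest number of segments on an $s$–$d$ path. Any line network is a single segment, so it has $\kappa=\lambda=1$.

The $N$ flows enter at $s$ and are destined for $d$. At time $0$, every node holds a packet of each flow with time stamp $0$.

**Definition 2.** *Synchronized Arrivals [3]:* The $i$-th packets of all flows share a generation time $S_i\ge0$ and an arrival time $A_i\ge S_i$ at $s$. These times are otherwise arbitrary.

Let $W(t)=\max\{S_i:A_i\le t\}$, with $W(t)=0$ before the first arrival. We also allow $W(t)=t^+$, which means that fresh samples are always available. In all cases, $W$ is non-decreasing and right-continuous, and $0\le W(t)\le t^+$. We treat $W$ as given.

A policy is *causal* if its decisions depend only on the past and present. Let $\Pi$ be the set of *all* policies. These may route, replicate, or drop packets, and may know all ticks and arrivals in advance. All policies are run on the same clocks.

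### C. Age Metrics

Let $U_{n,\pi}(t)$ be the largest time stamp of flow $n$ held by $d$ at time $t$ under policy $\pi$. The age vector $\boldsymbol\Delta_\pi(t)$ has components $t-U_{n,\pi}(t)$, so $\Delta_{(k),\pi}(t)=t-U_{[k],\pi}(t)$.

As in [3], $\mathcal P_{\rm sym}$ is the class of symmetric and non-decreasing functions $p:[0,\infty)^N\to\mathbb R$. For additive gaps we use the penalties that grow at most at unit rate:

$$\mathcal P_1=\{p\in\mathcal P_{\rm sym}:\ p(\boldsymbol\Delta+a\mathbf 1)\le p(\boldsymbol\Delta)+a\ \text{ for all }\boldsymbol\Delta\text{ and }a\ge0\}.$$

This class contains the average age, the maximum age, every order statistic, and the normalized norms $(\frac1N\sum_n\Delta_n^l)^{1/l}$, $l\ge1$. The expected time-average penalty is

$$\bar p_\pi=\limsup_{B\to\infty}\frac1B\,\mathbb E\int_0^B p(\boldsymbol\Delta_\pi(t))\,dt .$$

## IV. Multi-flow, Multi-hop Update Scheduling

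In this section, we first treat series-parallel networks and then general ones. The following fact explains why we aim for near optimality.

**Proposition 1.** Consider two flows, two links in series, and $W(t)=t^+$. No causal policy stochastically minimizes both $\Delta_{(1)}(t)$ and $\Delta_{(2)}(t)$ for all $t$ among the causal policies.

*Proof.* See Appendix D. ∎

### A. Multiple Flows, Series-Parallel Networks

A *traffic pattern* $\boldsymbol x$ assigns a rate $x_e\in[0,m_e)$ to each segment, with rates conserved at all nodes other than $s$ and $d$. Let $|\boldsymbol x|$ be its total rate. Define

$$C_e(x)=\sum_{j\in e}\frac{x}{\mu_j-x},\qquad \tau(k)=\min_{\boldsymbol x\ne\mathbf 0}\frac{k+\sum_eC_e(x_e)}{|\boldsymbol x|}. \tag{1}$$

Thus $C_e(x)$ is the mean number of packets in a tandem of M/M/1 queues with input rate $x$. We will show that $\boldsymbol\tau=(\tau(1),\dots,\tau(N))$ is essentially the optimal sorted age vector.

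Fix a confidence exponent $q\ge2$. With $c_1$ the absolute constant of Lemma 2, set

$$T=\tau(N),\quad h=\sqrt{T\log(\kappa T)},\quad \delta=\frac hT,\quad \sigma=2c_1(q+1)h,\quad \Gamma=\lambda(76h+4\sigma).$$

Hence $\Gamma=O(\lambda\sqrt{T\log(\kappa T)})$, with a constant that depends only on $q$. We assume

$$T\ge3\quad\text{and}\quad\Gamma\le T. \tag{2}$$

For bounded $\lambda$ and $\kappa$, this holds once $T$ is large. Note that $T\ge N/\kappa$, and that $T$ is at least the mean service time summed along the shortest path.

Divide time into slots of length $h$, and let $h'=(1-\delta)h$. We split segment $e$ into virtual *lanes*, one for each integer $r\ge1$ with $r/h'<m_e$. Lane $r$ carries at most one packet per slot and is assigned the *transit time*

$$w_{e,r}=h\left\lceil\frac{C_e'(r/h')+\sigma}{h'}\right\rceil+h. \tag{3}$$

A *route* $\rho$ is an $s$–$d$ path together with one lane on each of its segments. Its transit time $w_\rho$ is the sum over these lanes. For a family $\mathcal R$ of lane-disjoint routes, let

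$$K_{\mathcal R}(a)=\frac1h\sum_{\rho\in\mathcal R}(a-w_\rho)^+,\qquad \hat K(a)=\max_{\mathcal R}K_{\mathcal R}(a).$$

In a series-parallel network, the *greedy family* is defined recursively:

* For one segment, take all lanes.
* For a parallel join, take the union of the two families.
* For a series join, concatenate the $i$-th fastest routes of the two families, for every $i$ for which both exist.

This family attains $\hat K(a)$ for all $a$ (Lemma 6).

**Definition 3.** *LEDF-LGFS policy:* Let $T^*$ be the least multiple of $h$ with $\hat K(T^*)\ge N$. Let $\mathcal R$ be the greedy family if the network is series-parallel, and otherwise any family attaining $\hat K(T^*)$.

1. Assign $n_\rho$ flows to each route $\rho\in\mathcal R$, where $\sum_\rho n_\rho=N$ and
$$(T^*-h-w_\rho)^+\le n_\rho h\le(T^*-w_\rho)^+ .$$
Such integers exist by the minimality of $T^*$. Routes with $n_\rho=0$ stay unused.
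2. Consider a lane of route $\rho$ whose preceding lanes have total transit time $jh$. At each time $ih\ge0$, its tail node releases into it a copy of the last generated packet it holds of the route's flow number $(i-j)\bmod n_\rho$. The *deadline* of this copy is its release time plus the lane's transit time.
3. Each link forwards the waiting packet with the earliest deadline, preemptively and without idling.

We denote this policy by $P$. It is causal and depends on neither $W$ nor the penalty. Although the penalties are symmetric, $P$ treats the flows unequally. Flows on fast routes are sampled rarely and flows on slow routes are sampled often, so that all have a planned peak age close to $T^*$.

**Theorem 1.** If (i) the network is series-parallel and (ii) condition (2) holds, then for each $t_0\ge3T$ there is an event of probability at least $1-T^{-q}$, determined by the clocks, on which

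$$U_{[k],\pi}(t)\ \le\ W\big(t-\tau(k)+\Gamma\big)\ \le\ U_{[k],P}(t+2\Gamma) \tag{4}$$

for all $W$, all $\pi\in\Pi$, all $k=1,\dots,N$, and all $t\in[t_0,t_0+T^q]$. Consequently, on this event and interval, for all time-dependent penalties $p_t\in\mathcal P_{\rm sym}$,

$$p_t\big((\boldsymbol\Delta_P(t+2\Gamma)-2\Gamma\mathbf 1)^+\big)\le p_t\big(\boldsymbol\Delta_\pi(t)\big). \tag{5}$$

*Proof idea.* A segment behaves like its bundle of lanes. No policy can move many more packets across it than the lanes could, and earliest deadline first meets all lane deadlines. This reduces the problem to a deterministic network, in which the greedy routes are best for every rank $k$. See Appendix A. ∎

**Theorem 2.** Under the conditions of Theorem 1, for all $W$ and all $p\in\mathcal P_1$,

$$\bar p_P\le\inf_{\pi\in\Pi}\bar p_\pi+2\Gamma+1. \tag{6}$$

If $W(t)=t^+$, then moreover

$$p(\boldsymbol\tau)-\Gamma-1\le\inf_{\pi\in\Pi}\bar p_\pi\le\bar p_P\le p(\boldsymbol\tau)+\Gamma+1. \tag{7}$$

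*Proof.* See Appendix B. ∎

Hence replication, adaptive routing, and knowledge of the future can together gain at most $2\Gamma+1$.

The error in (7) cannot be $o(\sqrt T)$ in general. On a single link, $T=(\sqrt N+1)^2$, whereas round robin has mean maximum age $N$. We do not know whether the gap in (6) has the best possible order.

### B. Multiple Flows, General Acyclic Networks

**Theorem 3.** For any topology, if (2) holds, then the left inequality of (4) remains true for all $k$, and the right inequality remains true for $k=N$. In addition, (6) and (7) hold for the maximum age.

*Proof.* See Appendices A and B. ∎

The guarantee for all penalties at once does not extend.

**Theorem 4.** Fix a topology that is not series-parallel, and let $W(t)=t^+$. For each $n$, there is a network with this topology, link rates in $\{1,2\}$, and $N=24n$ flows, such that as $n\to\infty$:

1. one causal policy achieves $\bar\Delta_{(N)}\le18n+o(n)$;
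2. another causal policy achieves $\bar\Delta_{(n)}\le n+o(n)$;
3. every policy in $\Pi$ has $\bar\Delta_{(N)}+24\bar\Delta_{(n)}\ge48n-o(n)$.

Hence every policy exceeds the optimum by a factor of at least $8/7-o(1)$ for one of these two penalties.

*Proof idea.* The topology contains a Wheatstone bridge. Keeping $n$ flows very fresh saturates the path across the bridge, and this blocks one of the two paths needed for the maximum age. See Appendix C. ∎

In these instances $T=\Theta(n)$. Theorems 2 and 4 therefore give a dichotomy for networks with a fixed topology and bounded $\kappa$: *a single policy with gap $o(T)$ for all of $\mathcal P_1$ always exists if and only if the topology is series-parallel.*

## V. Closed-Form Results for a Line

For $L$ unit-rate links in series, (1) gives

$$\tau(k)=\min_{0<x<1}\Big[\frac kx+\frac L{1-x}\Big]=(\sqrt k+\sqrt L)^2 .$$

Let $W(t)=t^+$ and $N+L\to\infty$. By Theorem 2, the following values are optimal and are attained together by $P$, up to $O(\sqrt{(N+L)\log(N+L)})$.

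| Penalty | Optimal value | Case $N=L$ |
|---|---|---|
| Minimum age | $L$ | $L$ |
| Average age | $N/2+\frac43\sqrt{NL}+L$ | $\frac{17}{6}L$ |
| Median age | $(\sqrt{N/2}+\sqrt L)^2$ | $(\frac32+\sqrt2)L$ |
| Maximum age | $(\sqrt N+\sqrt L)^2$ | $4L$ |

To first order, the freshest flow is as fresh as if it had the line to itself, at no cost to the maximum age. For comparison, if every link picks a flow uniformly at random at each tick, each flow sees $L$ links of rate $1/N$ and has mean age $NL$. The constants in $\Gamma$ are large and have not been optimized, so the table should be read asymptotically.

## VI. Conclusion and Future Work

For synchronized flows between two terminals over preemptive exponential links, the universal optimality found in [3] survives many hops, up to a lower-order gap, exactly on the series-parallel topologies. Open questions include the best order of this gap, non-preemptive service, flows with different terminals, and the optimal average age on other topologies.

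## Appendix A. Proof of Theorem 1

We first establish six lemmas. Only the last one needs a series-parallel topology. Condition (2) implies

$$\delta\le1/76,\qquad \sigma\le T/4,\qquad T\ge(76\lambda)^2.$$

We ignore the null event that two ticks coincide or that a tick falls on a slot boundary.

For real $a$, define

$$K_e(a)=\max_{0\le x<m_e}[ax-C_e(x)],\qquad K(a)=\max_{\boldsymbol x}\Big[a|\boldsymbol x|-\sum_eC_e(x_e)\Big].$$

By (1), $K(a)\ge k$ if and only if $a\ge\tau(k)$. The function $K_e$ is non-decreasing and vanishes for $a\le\ell_e$.

For $a>\ell_e$, the maximizer $x=K_e'(a)$ satisfies $a=\sum_j\mu_j/(\mu_j-x)^2$. Since $\mu_j\ge1$, this gives $K_e(a)=\sum_jx^2/(\mu_j-x)^2\le x^2a$. Integrating $K_e'(a)\ge\sqrt{K_e(a)/a}$ yields

$$\sqrt{K_e(b)}-\sqrt{K_e(a)}\ge\sqrt b-\sqrt a,\qquad b\ge a\ge\ell_e. \tag{8}$$

Number the links of segment $e$ as $1,\dots,L$. Let $\nu_j(u,t]$ count the ticks of link $j$ in $(u,t]$, and put

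$$\beta_e(u,t)=\min_{u=u_0\le u_1\le\dots\le u_L=t}\ \sum_{j=1}^L\nu_j(u_{j-1},u_j].$$

This quantity does not decrease when the interval is enlarged. The first lemma is standard.

**Lemma 1.** *(Segment Capacity)*

(a) Under any policy, at most $\beta_e(u,t)$ distinct packets traverse all of $e$ during $(u,t]$.

(b) Suppose that $e$ is initially empty, has cumulative input $D_0(\cdot)$, and forwards packets without idling. Then the number of packets in $e$ at time $t$ is $\max_{u\le t}[D_0(t)-D_0(u)-\beta_e(u,t)]$.

*Proof.* (a) Fix a partition. For each such packet, let $j$ be the first link that it crosses no later than $u_j$. This crossing occurs after $u_{j-1}$, so it uses one of the counted ticks.

(b) The cumulative output of link $j$ is $D_j(t)=\min_{u\le t}\{D_{j-1}(u)+\nu_j(u,t]\}$. The minimum is attained just before the current busy period, or at $u=t$ if the link is idle. Iterating gives $D_L(t)=\min_{u\le t}\{D_0(u)+\beta_e(u,t)\}$. ∎

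**Lemma 2.** *(Service Curve)* There is an absolute constant $c_1$ with the following property. For each $e$ and $t$, there is a function $Z=Z_e(t)\ge0$ of the clocks such that

$$K_e\big((1-\delta)a-Z\big)\le\beta_e(t-a,t)\le K_e\big((1+\delta)a+Z\big)\quad\text{for all }a\ge0, \tag{9}$$

$$\Pr[Z>c_1h(1+z)]\le(\kappa T)^{-z}\quad\text{for all }z\ge0. \tag{10}$$

*Proof.* Reverse time from $t$ and reverse the order of the links. Let $G(k)$ be the $k$-th departure time from this reversed tandem when it starts with an infinite backlog at its entrance, and let $G(0)=0$. By the formula for $D_L$ above,

$$\beta_e(t-a,t)=k\quad\text{implies}\quad G(k)\le a\le G(k+1). \tag{11}$$

By memorylessness, $G$ has the usual last-passage representation [8]. Give each lattice point $(i,j)$ an independent exponential weight with the rate of the $j$-th link of the reversed tandem. Let $G[i,i']$ be the largest weight of an up-right path from $(i,1)$ to $(i',L)$. Then the sequence $G(k)$ has the law of the sequence $G[1,k]$. Put $g(k)=\mathbb EG(k)$, so that $g(1)=\ell_e$ and $g(k)\ge k/m_e$. Let $\eta=\delta/4$.

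*Step 1: Concavity.* For $k\ge2$, any path from $(1,1)$ to $(k+1,L)$ meets any path from $(2,1)$ to $(k,L)$. Exchanging their tails gives

$$G[1,k+1]+G[2,k]\le G[1,k]+G[2,k+1].$$

Taking expectations shows that $g$ is concave on $\{1,2,\dots\}$. Since $g(k)\ge k/m_e$ for all $k$, every increment of $g$ is at least $1/m_e$.

*Step 2: Concentration.* An exponential variable of rate $\mu\ge1$ can be written as $(\xi^2+\xi'^2)/(2\mu)$, with independent standard normals $\xi,\xi'$. Hence $\sqrt{G[1,k]}$, a maximum of weighted Euclidean norms, is a $1/\sqrt2$-Lipschitz function of a standard Gaussian vector. Such a function has variance at most $1/2$, and deviates from its mean by more than $y$ with probability at most $2e^{-y^2}$ [16].

Therefore $X_k=|\sqrt{G(k)}-\sqrt{g(k)}|$ satisfies $\Pr[X_k>1+y]\le2e^{-y^2}$, and so $\Pr[X_k^2>y]\le2e^{1-y/2}$. Moreover,

$$|G(k)-g(k)|\le2\sqrt{g(k)}\,X_k+X_k^2\le\eta g(k)/2+3X_k^2/\eta .$$

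Let $Y=\sup_k\big(|G(k)-g(k)|-\eta g(k)\big)^+$. A union bound gives

$$\Pr[Y>y]\le2e\sum_{k\ge1}\exp\Big(-\frac{\eta y}6-\frac{\eta^2k}{12m_e}\Big)\le66\,m_e\eta^{-2}e^{-\eta y/6}. \tag{12}$$

*Step 3: Identifying $g$.* Feed the segment with Poisson arrivals of rate $x<m_e$. The stationary sojourn time has mean $\sum_j1/(\mu_j-x)=C_e(x)/x$ by Burke's theorem [17]. By the last-passage recursion, it has the law of $\sup_k[G(k)-V_{k-1}/x]$, where $V$ is an independent random walk with unit exponential steps and $V_0=0$. Thus

$$C_e(x)=\mathbb E\sup_{k\ge1}[xG(k)-V_{k-1}]. \tag{13}$$

Keeping one term of the supremum and maximizing over $x$ gives

$$K_e(g(k))\le k-1. \tag{14}$$

For the converse, fix $k$ and set

$$y=\frac1{g(k+1)-g(k)},\quad\zeta=\frac1{2\sqrt k},\quad x=\frac{1-\zeta}{1+\eta}\,y,\quad b=(1+\eta)g(k)+\mathbb EY .$$

By Step 1, $x<m_e$ and $g(i)\le g(k)+(i-k)/y$ for all $i\ge1$. Hence

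$$xG(i)\le x[(1+\eta)g(k)+Y]+(1-\zeta)(i-k).$$

A random walk with drift $-\zeta$ and unit step variance has expected maximum at most $1/(2\zeta)$ [18]. So (13) gives

$$C_e(x)\le xb-(1-\zeta)(k-1)+\sqrt k .$$

It follows that $K_e(b)\ge k-3\sqrt k$, and thus $\sqrt{K_e(b)}\ge\sqrt k-3$. Now apply (8), using $b\ge\ell_e$ and $(\sqrt b+3)^2\le(1+\eta)b+18/\eta$, to obtain

$$K_e\big((1+\eta)b+18/\eta\big)\ge k. \tag{15}$$

*Step 4: Conclusion.* Let $Z=2Y+2\mathbb EY+18/\eta$ and $k=\beta_e(t-a,t)$. By (11),

$$g(k+1)\ge\frac{a-Y}{1+\eta}\ge(1-\delta)a-Z,$$

so (14) gives the left side of (9). The right side is trivial if $k=0$. If $k\ge1$, then $g(k)\le(a+Y)/(1-\eta)$ by (11). Since $(1+\eta)^2/(1-\eta)\le1+\delta$, the right side follows from (15).

Finally, $\delta h=\log(\kappa T)\ge1$, $\eta^{-2}\le16T$, and $m_e\le\kappa$. So (12) gives $\Pr[Y>24h(8+z)]\le(\kappa T)^{-z}$, and hence $\mathbb EY\le216h$. As $1/\eta\le4h$, (10) holds with $c_1=900$. ∎

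Let $\mathcal G$ be the event that $Z_e(u)\le\sigma$ for all segments $e$ and all slot boundaries $u\in[t_0-3T,\ t_0+T^q+3T]$. There are at most $\kappa T^{q+1}$ such pairs. Hence (10), with $z=2q+1$, gives $\Pr[\mathcal G^c]\le T^{-q}$.

Put $\hat K_e(a)=\frac1h\sum_r(a-w_{e,r})^+$ and $\epsilon=74h+4\sigma$, so that $\Gamma\ge\lambda\epsilon+2h$.

**Lemma 3.** *(Lane Approximation)*

$$\hat K_e(a+h)\le K_e\big((1-\delta)a-\sigma\big)\quad\text{for all real }a, \tag{16}$$

$$K_e\big((1+\delta)(a+h)+\sigma\big)\le\hat K_e(a+\epsilon)\quad\text{for }0\le a\le T. \tag{17}$$

*Proof.* Let $F(b)=\frac1{h'}\sum_r(b-C_e'(r/h'))^+$. By (3),

$$\hat K_e(a+h)\le F\big((1-\delta)a-\sigma\big)\le\hat K_e(a+2h). \tag{18}$$

We have $K_e(b)=\int_0^{m_e}(b-C_e'(x))^+dx$, and the integrand is non-increasing. Comparing with Riemann sums gives

$$F(b)\le K_e(b)\le F(b)+(b-\ell_e)^+/h'. \tag{19}$$

The left sides of (18) and (19) prove (16).

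For $\ell_e\le b\le2T$, let $b'=(\sqrt b+8)^2$. Then $b'\le4T$ and $b'\le b+32h$. By (8), $b'-\ell_e\le4\sqrt{TK_e(b')}$. Using $h'\ge\sqrt T/2$, (19), and (8) again,

$$F(b')\ge\sqrt{K_e(b')}\,\big(\sqrt{K_e(b')}-8\big)\ge K_e(b).$$

Thus $K_e(b)\le F(b+32h)$ for all $b\le2T$, the case $b<\ell_e$ being trivial.

Now take $b=(1+\delta)(a+h)+\sigma\le a+3h+\sigma\le2T$. Since

$$b+32h\le a+35h+\sigma\le(1-\delta)(a+\epsilon-2h)-\sigma,$$

the right side of (18) gives (17). ∎

**Lemma 4.** *(Deadlines)* If $z\ge0$ and $Z_e(t)\le\sigma+z/2$, then under $P$ every packet released into $e$ with deadline at most $t-z$ has left $e$ by time $t$.

*Proof.* These packets have priority over all others at every link of $e$, so Lemma 1(b) applies to them alone. The number of them released during $(t-a,t]$ is at most

$$\sum_r\Big\lceil\frac{(a-z-w_{e,r})^+}h\Big\rceil\le\hat K_e(a-z+h)\le K_e\big((1-\delta)(a-z)-\sigma\big)\le\beta_e(t-a,t),$$

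by (16) and (9). This holds for all $a\ge0$, so none of them remains. ∎

**Lemma 5.** *(Cut-Set Bound)* We have $\hat K\le K$ everywhere, and $K(a)\le\hat K(a+\lambda\epsilon)$ for $0\le a\le T$. Moreover, on $\mathcal G$, for $0\le a\le T$ and $t\in[t_0,t_0+T^q]$, every policy has at most $\hat K(a+\lambda\epsilon)$ flows with $U_n(t)>W(t-a)$.

*Proof.* Given lane-disjoint routes, send rate $1/h$ along each one with $w_\rho<a$. If $i$ of them use $e$, then $i/h<m_e$. By convexity, $C_e(i/h)\le\frac1h\sum_{r\le i}C_e'(r/h)$, which is at most $1/h$ times the total transit time of the $i$ lanes used. Hence $\hat K\le K$.

Next, $h\hat K(b)$ is the maximum of $b|\boldsymbol y|-\sum w_{e,r}y_{e,r}$ over static $s$–$d$ flows $\boldsymbol y$ on the lanes with $0\le y_{e,r}\le1$. Indeed, this program has an integral optimum, which splits into lane-disjoint routes. Write $e^-$ and $e^+$ for the tail and head of $e$. Linear programming duality gives, as in [12],

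$$\hat K(b)=\min\Big\{\sum_e\hat K_e(\theta_{e^+}-\theta_{e^-}):\ \theta_s=0,\ \theta_d=b\Big\}.$$

Take a minimizer $\theta$ for $b=a+\lambda\epsilon$. Let $\iota(v)$ be the largest number of segments on a path from $s$ to $v$. Let $\theta'_v$ be the projection of $\theta_v-\iota(v)\epsilon$ onto $[0,a]$, so that $\theta'_s=0$ and $\theta'_d=a$. Put $a_e=\theta'_{e^+}-\theta'_{e^-}$. If $a_e>0$, then $a_e+\epsilon\le\theta_{e^+}-\theta_{e^-}$. Therefore

$$\sum_{e:\,a_e>0}\hat K_e(a_e+\epsilon)\le\hat K(a+\lambda\epsilon). \tag{20}$$

Every traffic pattern satisfies $a|\boldsymbol x|=\sum_ea_ex_e$. So $K(a)\le\sum_{e:\,a_e>0}K_e(a_e)$, which is at most $\hat K(a+\lambda\epsilon)$ by (17) and (20).

Finally, consider a packet with time stamp above $W(t-a)$ that reaches $d$ by time $t$. It arrived at $s$ after $t-a$. Let $v$ be the first vertex of the topology on its journey that it reaches no later than $t-a+\theta'_v$. The packet traverses the preceding segment $e$ within $(t-a+\theta'_{e^-},\ t-a+\theta'_{e^+}]$, so $a_e>0$.

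Extend this interval to the next slot boundary. On $\mathcal G$, Lemma 1(a), (9), and (17) show that at most $\hat K_e(a_e+\epsilon)$ distinct packets traverse $e$ within it. Summing over $e$ and using (20) completes the proof. ∎

**Lemma 6.** *(Greedy Routes; cf. [13], [14])* In a series-parallel network, the greedy family attains $\hat K(a)$ for all $a$.

*Proof.* We claim that whenever $i$ lane-disjoint routes exist, the greedy family has at least $i$ routes, and its $i$ fastest have the least possible total transit time. This is clear for one segment.

In a series join, $i$ disjoint routes restrict to $i$ disjoint routes in each part. In a parallel join, they split into $i_1$ and $i_2$ disjoint routes in the two parts, with $i_1+i_2=i$. The claim follows by induction in both cases.

The lemma follows, because $hK_{\mathcal R}(a)$ is the maximum over $i$ of $ia$ minus the total transit time of the $i$ fastest routes of $\mathcal R$. ∎

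*Proof of Theorem 1.* We work on $\mathcal G$.

*Left side of (4).* Let $a=\tau(k)-\Gamma$. If $a<0$, the claim follows from $U_n(t)\le W(t)$. Otherwise, by Lemma 5, the number of flows with $U_n(t)>W(t-a)$ is at most $K(\tau(k)-2h)<k$.

*Right side of (4).* Let $a$ be the least multiple of $h$ with $\hat K(a)\ge k$. By Lemma 5,

$$a\le\tau(k)+\lambda\epsilon+h\le\tau(k)+\Gamma-h .$$

In particular, $a\le T^*\le2T$. Let $t'$ be the last slot boundary not exceeding $t+2\Gamma$. By Lemma 4 with $z=0$, all deadlines in $[t'-T^*,t']$ are met.

On each route, a flow's deadline on one lane is a release time of that flow on the next lane. Hence, if $s$ releases a flow on route $\rho$ at a time $u\in[t'-a,\ t'-w_\rho]$, then at time $t'$ the destination holds a packet of that flow with time stamp at least $W(u)$. Releases on a route are cyclic, so the number of distinct flows covered in this way is at least

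$$\sum_{\rho\in\mathcal R}\min\{n_\rho,\ (a-w_\rho)^+/h\}.$$

If $a=T^*$, this sum equals $N$. If $a\le T^*-h$, it equals $K_{\mathcal R}(a)$, which is $\hat K(a)\ge k$ by Lemma 6. Thus

$$U_{[k],P}(t+2\Gamma)\ge W(t'-a)\ge W(t-\tau(k)+\Gamma).$$

By (4), $\Delta_{(k),P}(t+2\Gamma)-2\Gamma\le\Delta_{(k),\pi}(t)$ for every $k$. Symmetry and monotonicity of $p_t$ now give (5). ∎

Lemma 6 was not used for the left side of (4), nor for the right side when $k=N$. This proves the sample-path part of Theorem 3.

## Appendix B. Proof of Theorems 2 and 3

We must control the age outside $\mathcal G$. Let $\Theta(t)$ be the maximum age under $P$ when $W(t)=t^+$. Release times and deadlines do not depend on $W$. Hence, for every $W$, all time stamps at $d$ at time $t$ are at least $W(t-\Theta(t))$.

Fix $z\ge0$ and let $y=(5+z)T$. Suppose that $u\ge y$ and $Z_e(u)\le c_1h(1+z)$, which is at most $(1+z)T/2$. Lanes in use have transit times at most $2T$. By Lemma 4, every packet released into $e$ by time $u-(3+z)T$ has therefore left by time $u$. Each flow routed through $e$ is released at least once in every $2T$ time units. So its time stamp at $e^+$ at time $u$ is at least its time stamp at $e^-$ at time $u-y$.

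Apply this to all segments at the times $t,t-y,\dots,t-(\lambda-1)y$. Since $\Theta(t)\le t$ covers the case $t\le\lambda y$, (10) gives

$$\Pr[\Theta(t)>\lambda(5+z)T]\le\kappa\lambda(\kappa T)^{-z}\le(\kappa T)^{1-z}.$$

Splitting the integral at $8\lambda T$, we obtain

$$\int_0^\infty\min\Big\{T^{-2},\ \sup_t\Pr[\Theta(t)>y]\Big\}\,dy\le\frac{9\lambda}T\le1. \tag{21}$$

For $t\ge3T$, let $\mathcal G_t$ be the event $\mathcal G$ with $t_0=t$. On $\mathcal G_t$ we use (4), and off it we use $U_{n,\pi}(t)\le W(t)$. For $p\in\mathcal P_1$, this gives

$$p(\boldsymbol\Delta_P(t+2\Gamma))\le p(\boldsymbol\Delta_\pi(t))+2\Gamma+1_{\mathcal G_t^c}\,[W(t)-W(t-\Theta(t))].$$

By Fubini's theorem and (21), the expected integral of the last term over $t\in[3T,B]$ is

$$\int_{(0,B]}\int_{\max\{u,3T\}}^B\Pr[\mathcal G_t^c,\ \Theta(t)>t-u]\,dt\,dW(u)\le W(B)\le B .$$

Dividing by $B$ and letting $B\to\infty$ proves (6).

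Now let $W(t)=t^+$. On $\mathcal G_t$, (4) gives

$$p(\boldsymbol\Delta_\pi(t))\ge p(\boldsymbol\tau)-\Gamma,\qquad p(\boldsymbol\Delta_P(t+2\Gamma))\le p(\boldsymbol\tau)+\Gamma .$$

Off $\mathcal G_t$, the same bounds hold with $\Gamma$ replaced on the right by $T$ and by $\Theta(t+2\Gamma)$, respectively. Since $\Pr[\mathcal G_t^c]\le T^{-2}$ and (21) holds, each replacement costs at most $1$ in expectation. This proves (7).

For the maximum age, only the case $k=N$ of (4) is needed. This completes the proof of Theorem 3. ∎

## Appendix C. Proof of Theorem 4

An acyclic two-terminal digraph that is not series-parallel contains a subdivided Wheatstone bridge [19], [20]. That is, it has distinct vertices $s',v_1,v_2,d'$ and five internally disjoint directed paths

$$s'\to v_1,\qquad v_1\to v_2,\qquad v_2\to d',\qquad s'\to v_2,\qquad v_1\to d'.$$

Add access paths from $s$ to $s'$ and from $d'$ to $d$, possibly empty. By acyclicity, they meet the bridge only at $s'$ and $d'$. Choose the segments as follows.

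* Each segment on the first three paths is one link of rate $1$.
* The first segment of each of $s'\to v_2$ and $v_1\to d'$ has $6n$ links of rate $2$. Call these segments *long*; they have $\ell_e=3n$.
* Each remaining segment of the bridge and of the access paths is one link of rate $2$.
* Every other segment has $30n$ links of rate $1$. Call these segments *blocked*.

The parameters $\lambda$ and $\kappa$ do not depend on $n$.

*Claims 1 and 2.* Let $x=1-n^{-1/2}$. Sending rate $x$ along each of $s'\to v_1\to d'$ and $s'\to v_2\to d'$ gives

$$\tau(N)\le\frac{24n+12n+O(\sqrt n)}{2x}=18n+O(\sqrt n).$$

Sending rate $x$ along $s'\to v_1\to v_2\to d'$ gives $\tau(n)\le n+O(\sqrt n)$. Both values are $\Theta(n)$, because $\tau(k)\ge k/\kappa$. Apply Theorem 3 to all $N$ flows for claim 1, and to only $n$ of the flows for claim 2.

*Claim 3.* Fix a link $j_1$ on $s'\to v_1$ and a link $j_2$ on $v_2\to d'$. For large $t$, take the event $\mathcal G$ with $t_0=t-26n$. Its probability is $1-o(1)$, uniformly in $t$. By (9), the following hold on this event within $[t-25n,t]$:

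* each of $j_1,j_2$ ticks at most $a+o(n)$ times in any interval of length $a$;
* traversing a long segment takes more than $2n$;
* traversing a blocked segment takes more than $24n$.

Fix any policy. Call a tick of $j_2$ *fresh* if it carries a packet generated at most $2n$ earlier, and *stale* otherwise. For $i=0,\dots,23$, let $t_i=t-in$ and $a_i=\Delta_{(n)}(t_i)$. We claim that

$$0\le\#\{\text{stale ticks in }[t_i-n,t_i]\}\le a_i-n+o(n). \tag{22}$$

If $a_i>2n$, this follows from the bound on the total number of ticks.

If $a_i\le2n$, then $n$ distinct packets generated in $[t_i-a_i,t_i]$ have reached $d$ by $t_i$. They avoided all long and blocked segments, so each crossed $j_2$ on a fresh tick in that interval. This forces $a_i\ge n-o(n)$. It also leaves at most $\max\{a_i,n\}-n+o(n)$ stale ticks in $[t_i-n,t_i]$, which proves (22).

Now let $a=\Delta_{(N)}(t)$, and suppose that $a\le24n$. Then $24n$ distinct packets generated in $[t-a,t]$ have reached $d$ without using a blocked segment. Each of them either crossed $j_1$, or traversed $s'\to v_2$ and then crossed $j_2$ on a stale tick. By (22),

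$$24n\le a+\sum_{i=0}^{23}(a_i-n)+o(n).$$

This inequality also holds when $a>24n$, because $a_i-n\ge-o(n)$. Hence, with probability $1-o(1)$,

$$\Delta_{(N)}(t)+\sum_{i=0}^{23}\Delta_{(n)}(t-in)\ge48n-o(n).$$

Ages are non-negative, so taking expectations and time averages proves claim 3. Claims 1 and 2 bound the same combination of the two optima by $42n+o(n)$, and $48/42=8/7$. ∎

## Appendix D. Proof of Proposition 1

For $0<u<t$, Lemma 1(a) shows that at most $\min\{2,\beta(u,t)\}$ flows have time stamps above $u$ at the destination at time $t$. By Lemma 1(b), a causal policy attains this bound: it sends one fresh packet of each flow after time $u$, without idling. A causal policy minimizing both order statistics would therefore attain the bound almost surely, for all rational $u<t$.

List the ticks after time $0$ by the link at which they occur. Let $f_i$ be the flow sent at the $i$-th tick.

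* If the list begins $1,2,1,2$, take $u$ before the first tick. Both flows must be delivered, so $f_1\ne f_3$.
* If it begins $1,2,1,1,2,2$, take $u$ between the second and third ticks. This forces $f_3\ne f_4$.
* If it begins $1,2,1,1,2$, taking $u$ between the third and fourth ticks shows that the fifth tick carries the packet sent at the fourth. Taking $u$ before the first tick then forces $f_1\ne f_4$.

Every continuation of the list has positive conditional probability, and the policy is causal. Hence $f_1,f_3,f_4$ are almost surely distinct whenever the list begins $1,2,1,1$. This is impossible with two flows. ∎
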